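# What Logged Data Is Worth for New Arms in Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of online experimentation with new arms can be replaced by a log in which those arms never appear. For any convex model of the environment, we show that the answer for estimation is, up to universal constants, the reciprocal of a localized discrepancy, which we call the *effective sample size*. The result covers adaptive experiments and all bounded real-valued quantities, linear or not, and it involves no measure of model complexity. If the model also has bounded likelihood ratios, the comparison holds in each environment separately: every online estimator or reward predictor that uses a small enough constant fraction of the effective sample size has an offline counterpart whose risk is everywhere at most a constant times its own. Policy selection behaves differently. Suppose that the effective sample size is a large multiple $\Lambda$ of the length of the experiment. For convex models with a fixed likelihood-ratio bound of at least 3, going offline inflates the regret of choosing among $K$ policies by a worst-case factor of order $K^{\Theta(1/\ln\Lambda)}$. Our guarantees are statistical and do not come with efficient algorithms.

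## 1 Introduction

Offline evaluation is meant to stand in for an online experiment. When the logging policy covers the actions of interest, it can do so literally, because rejection sampling turns the log into a shorter stream of online interactions [12]. Anything that could be learned from that stream can then be learned from the log. The argument breaks down once the catalog contains a new arm, for which there is nothing to resample.

London and Joachims [13] analyzed this situation using domain adaptation. They bounded the biases of the direct method (DM) and the doubly robust (DR) estimator [4] by the *reward regression risk*, which is a reward predictor's error under the target policy. They then bounded that risk using a discrepancy and a Rademacher complexity. They also pointed out a circularity: the predictor should be adapted to the target policy, yet the target policy is often computed from the predictor. They suggested adapting to a surrogate policy, and left open how best to train the predictor.

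In this work, we ask the question underlying their analysis. *When can a log replace an experiment on new arms, and how long an experiment can it replace?* We answer it for well-specified convex models, using a localized discrepancy. Its reciprocal, $m^*(n)$, is defined by comparing just two environments at a time. We obtain three main results.

1. A log of $n$ rounds can estimate whatever an adaptive experiment of length $m^*(n)/4000$ can estimate, with probability $2/3$ and at most three times the error. This fails for experiments of length $160\,m^*(n)$ (Theorem 1).
2. With bounded likelihood ratios, the log matches the *entire risk function* of any online estimator that uses a small enough fraction of $m^*(n)$ (Theorem 2). In particular, a single offline reward predictor does nearly as well, for every target policy, as one trained by deploying the surrogate policy (Corollary 1).
3. Under the same assumptions, selecting among $K$ policies has a price. A $\Lambda$-fold surplus of effective samples limits the inflation in regret to $O(K^{O(1/\ln\Lambda)})$, and the order of this exponent cannot be improved (Theorems 3 and 4).

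The estimation results apply even when the reward function is too complex to be learned from the log. They also cannot be obtained by replay. As we will see, the log may be unable to simulate the experiment that it replaces.

## 2 Preliminaries

Let $\mathcal X$ be a set of contexts, $\mathcal A_0$ the old arms, and $\mathcal A_1\supset\mathcal A_0$ the expanded set of arms. Rewards lie in $[0,1]$. To avoid questions of measurability, we take the sets of contexts, arms and reward values to be finite. Their sizes do not appear in our theorems.

An *environment*, $\mathbb D$, is a distribution over a context, $x$, and a reward function, $\rho$. We denote its context distribution by $\mathbb D_x$ and its mean reward by $\bar\rho(x,a)$. One round of a policy $\pi$ produces an *outcome*, $z=(x,a,\rho(x,a))$, where $(x,\rho)\sim\mathbb D$ and $a\sim\pi(x)$. We write $P^\pi_{\mathbb D}$ for the distribution of the outcome, which is affine in $\mathbb D$, and $R_{\mathbb D}(\pi)$ for the expected reward.

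The environment belongs to a known *model*, $\mathcal M$, which is *convex* if it is closed under mixtures. The log, $S$, consists of $n$ independent outcomes of a known policy, $\pi_0$, that plays only old arms. We compare it with experiments that can deploy policies from a class, $\Pi_1$, on $\mathcal A_1$.

**Definition 1.** An *offline rule* is a possibly randomized function of $S$. An *$m$-round online rule*, for $m\ge1$, repeats the following $m$ times: it chooses a policy from $\Pi_1$, based on a random seed and its earlier outcomes, and observes a fresh outcome of that policy. It then returns a function of the seed and the outcomes.

Some of our results require that no single outcome be too informative.

**Definition 2.** For $B\ge2$, a model is *$B$-bounded* if $P^\pi_{\mathbb D}(z)\le B\,P^\pi_{\mathbb D'}(z)$ for all $\mathbb D,\mathbb D'\in\mathcal M$, all $\pi\in\Pi_1\cup\{\pi_0\}$ and all $z$.

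This condition compares two environments under the *same* policy. It requires no overlap between policies.

We measure how well a policy distinguishes two environments by the squared Hellinger distance,

$$d_\pi^2(\mathbb D,\mathbb D')\triangleq\sum_z\Big(\sqrt{P^\pi_{\mathbb D}(z)}-\sqrt{P^\pi_{\mathbb D'}(z)}\Big)^2 .$$

Our running example is the *click model*. Here, $\mathbb D_x$ is known, rewards are binary, and $\bar\rho$ lies in a convex class, $\mathcal H$, of functions with values in $[1/4,3/4]$. This model is convex and 3-bounded. Two of its environments, with mean rewards $h$ and $h'$, satisfy

$$\mathbb E\,(h(x,a)-h'(x,a))^2\;\le\; d_\pi^2\;\le\;2\,\mathbb E\,(h(x,a)-h'(x,a))^2,\tag{1}$$

where $x\sim\mathbb D_x$ and $a\sim\pi(x)$. Indeed, the squared Hellinger distance between Bernoulli distributions with means $p$ and $q$ is

$$\frac{(p-q)^2}{(\sqrt p+\sqrt q)^2}+\frac{(p-q)^2}{(\sqrt{1-p}+\sqrt{1-q})^2},$$

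and the denominators are each at least 1 and sum to at most 4.

## 3 Effective Sample Size

The discrepancy of Mansour et al. [15] takes a supremum over all pairs of hypotheses. We restrict the supremum to pairs that the log has trouble telling apart, as in Hanneke and Kpotufe's modulus of transfer [7].

**Definition 3.** The *localized discrepancy* is

$$\operatorname{disc}_n\triangleq\sup\Big\{d^2_\pi(\mathbb D,\mathbb D')\;:\;\pi\in\Pi_1,\;\;\mathbb D,\mathbb D'\in\mathcal M,\;\;d^2_{\pi_0}(\mathbb D,\mathbb D')\le\tfrac1n\Big\}.$$

The *effective sample size* is $m^*(n)\triangleq1/\operatorname{disc}_n$, with $1/0=\infty$.

For example, consider the click model with $\mathcal H=\{\frac12+\langle w,\psi(x,a)\rangle:\|w\|\le1\}$, where $\|\psi\|\le1/4$. Let $\Sigma_\pi$ be the second-moment matrix of the features under $\pi$. If $\Sigma_\pi\preceq C(\Sigma_{\pi_0}+I/n)$ for all $\pi\in\Pi_1$, then Equation 1 gives $m^*(n)\ge n/(10C)$ in any dimension.

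### 3.1 Characterizing Estimation

By construction, $m^*(n)$ describes tests between two known environments. Our first result shows that it also governs the estimation of an arbitrary quantity, $\theta(\mathbb D)$. This could be a policy's expected reward, the gain from using the new arms optimally, or the indicator of any hypothesis.

**Theorem 1.** *Let $\mathcal M$ be convex.*

1. *Suppose that $m^*(n)\ge4000\,m$. Take any subset $\mathcal M'\subseteq\mathcal M$, any $\theta:\mathcal M'\to[0,1]$ and any $\epsilon>0$. If an $m$-round online rule, $\tilde\theta$, satisfies*
$$\Pr\nolimits_{\mathbb D}\{|\tilde\theta-\theta(\mathbb D)|\le\epsilon\}\ge2/3\quad\text{for all }\mathbb D\in\mathcal M',$$
*then some offline rule, $\hat\theta$, satisfies*
$$\Pr\nolimits_{\mathbb D}\{|\hat\theta-\theta(\mathbb D)|\le3\epsilon\}\ge2/3\quad\text{for all }\mathbb D\in\mathcal M'.$$

2. *Suppose that $m\ge160\,m^*(n)$. Then there are two environments in $\mathcal M$ such that $m$ rounds of one fixed policy identify each of them with probability at least $2/3$, whereas no offline rule does.*

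Neither $\theta$ nor $\mathcal M'$ needs any structure. The confidence can be raised by taking medians, so $O(\ln(K/\delta))$ independent logs suffice to estimate $K$ such quantities simultaneously with probability $1-\delta$.

The proof rests on the following observation. Place a prior on the environments, and condition on any combination of online and logged outcomes. However complicated the posterior is, the distribution of the *next* outcome depends only on the posterior's average environment. The same is true after reweighting the posterior by any nonnegative function. By convexity, all of these averages lie in $\mathcal M$, so the value of one more outcome is controlled by two-point comparisons. We can therefore trade online rounds for logged rounds a little at a time.

### 3.2 Matching the Risk in Every Environment

A good estimator may be much more accurate in favorable environments, such as sparse or smooth ones, than in the worst case. In bounded models, all such behavior carries over to the log.

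**Theorem 2.** *Let $\mathcal M$ be convex and $B$-bounded, let $\kappa\in(0,1/2]$, and suppose that*

$$m^*(n)\;\ge\;\frac{8B^2}{\kappa}\ln\Big(\frac B\kappa\Big)\,m.\tag{2}$$

*For every $\theta:\mathcal M\to[0,1]$ and every $m$-round online rule $\tilde\theta$ with values in $[0,1]$, there is a deterministic offline rule, $\hat\theta$, such that*

$$\mathbb E_{\mathbb D}\big(\hat\theta-\theta(\mathbb D)\big)^2\;\le\;e^{4\kappa}\;\mathbb E_{\mathbb D}\big(\tilde\theta-\theta(\mathbb D)\big)^2\quad\text{for all }\mathbb D\in\mathcal M.$$

*The same statement holds for the absolute error, with $2e^{4\kappa}$ in place of $e^{4\kappa}$.*

The offline rule depends on the model, on $\theta$ and on the online rule, but not on $\mathbb D$. There is no additive term. For the squared error, the factor approaches one as $m/m^*(n)$ decreases.

Both assumptions on the model are needed.

**Proposition 1.**

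1. *For every $n\ge9$, there is a nonconvex, 3-bounded model with $m^*(n)=\infty$ in which one online round recovers a new arm's expected reward exactly with probability $3/4$. In this model, no offline rule has error below $1/4$ with probability $2/3$ in every environment.*
2. *There is a convex model with $m^*(n)\ge\sqrt n/4$, and a one-round online estimator, whose mean squared error no offline rule matches in every environment within any finite factor.*

## 4 Reward Regression and Policy Optimization

We now apply the comparison to the two stages of offline policy optimization: fitting a reward predictor and choosing a policy.

### 4.1 Training Without a Target Policy

The reward regression risk [13] of a predictor $h$ under a policy $\pi$ is

$$\mathcal L_\pi(h,\bar\rho)\triangleq\mathbb E_{x\sim\mathbb D_x}\mathbb E_{a\sim\pi(x)}|h(x,a)-\bar\rho(x,a)|.$$

Imagine deploying a surrogate policy for $m$ rounds, such as the uniform policy on $\mathcal A_1$, and fitting a predictor by any method. The next result reproduces that predictor's performance without the deployment. Only the policies deployed in the imagined experiment need to belong to $\Pi_1$.

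**Corollary 1.** *Under the assumptions of Theorem 2, let $g:\mathcal X\times\mathcal A_1\to[0,1]$ be the output of an $m$-round online rule.*

1. *There is an offline predictor, $h$, such that, for every $\mathbb D\in\mathcal M$ and every policy $\pi$ on $\mathcal A_1$,*
$$\mathbb E_{\mathbb D}\,\mathcal L_\pi(h,\bar\rho)\le2e^{4\kappa}\,\mathbb E_{\mathbb D}\,\mathcal L_\pi(g,\bar\rho).$$
2. *Let $\sigma_{\mathbb D}(x,a)$ be the root mean squared error of $g(x,a)$, and let $J\ge\max\{3,\log_2|\mathcal A_1|\}$ be odd. There is a predictor, $h$, trained on $Jn$ logged rounds, such that, for every $\mathbb D\in\mathcal M$,*
$$\mathbb E_{\mathbb D}\sup_\pi\mathcal L_\pi(h,\bar\rho)\le6e^{2\kappa}\,\mathbb E_{x\sim\mathbb D_x}\max_a\sigma_{\mathbb D}(x,a),$$
*where the supremum is over all policies on $\mathcal A_1$.*

The first part controls the quantity that bounds the biases of DM and DR in [13, Proposition 1]. The second part covers policies that are computed from $h$, so the circularity does not arise.

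The click model assumes that $\mathbb D_x$ is known. Unlabeled contexts can take the place of this assumption.

**Proposition 2.** *Consider the click model with $\mathbb D_x$ unknown. Fix $\kappa\in(0,1/2]$, a quantity $\theta:\mathcal H\to[0,1]$, and an $m$-round online rule $\tilde\theta$ with values in $[0,1]$. Pool the $n$ logged contexts with $U-n$ independent unlabeled contexts. Let $E$ be the event that Equation 2 holds, with $B=3$, when $\mathbb D_x$ is replaced by the pool's empirical distribution. There is an estimator, $\hat\theta$, computed from the log and the pool, such that, for all $\mathbb D_x$ and all $\bar\rho\in\mathcal H$,*

$$\mathbb E\big[\mathbb 1_E\,(\hat\theta-\theta(\bar\rho))^2\big]\le e^{4\kappa}\Big(\mathbb E(\tilde\theta-\theta(\bar\rho))^2+\frac{m^2}{2U}\Big)+\frac{n^2}{2U}.$$

Whether $E$ occurs can be determined without observing any rewards.

### 4.2 Selecting a Policy

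Now consider choosing one of $K$ options, where option $k$ has loss $\ell_k(\mathbb D)\in[0,1]$. The main example is a set of candidate policies, $\pi^1,\dots,\pi^K$, with the *regret*, $\ell_k(\mathbb D)=\max_jR_{\mathbb D}(\pi^j)-R_{\mathbb D}(\pi^k)$. An online rule can have regret far below its estimation error, so the preceding results do not settle this case.

**Theorem 3.** *Let $\mathcal M$ be convex and $B$-bounded, and suppose that $m^*(n)\ge\Lambda m$ for some $\Lambda\ge B^{16}$. For any losses $\ell_1,\dots,\ell_K:\mathcal M\to[0,1]$ and any $m$-round online rule $\tilde k$, there is an offline rule, $\hat k$, such that*

$$\mathbb E_{\mathbb D}\,\ell_{\hat k}(\mathbb D)\;\le\;8\,K^{4\ln B/\ln\Lambda}\;\mathbb E_{\mathbb D}\,\ell_{\tilde k}(\mathbb D)\quad\text{for all }\mathbb D\in\mathcal M.$$

The exponent has the right order, even when only worst-case regrets over a set of environments are compared.

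**Theorem 4.** *For all integers $\Lambda\ge2$ and $K\ge\Lambda^{4000}$, there exist a convex, 3-bounded model $\mathcal M$, a finite set $\mathcal M'\subset\mathcal M$, a class $\Pi_1$ of at most $K$ policies, and integers $n$ and $m\ge160$ with $m^*(n)\ge\Lambda m$, such that:*

1. *an $m$-round online rule selects an optimal policy from $\Pi_1$ with probability at least $1-e^{-m/40}$ in every environment of $\mathcal M'$;*
2. *every offline rule that selects from $\Pi_1$ finds an optimal policy with probability at most $1/2$ in some environment of $\mathcal M'$;*
3. *the worst-case expected regret over $\mathcal M'$ of every such offline rule is at least $K^{1/(1300\ln\Lambda)}$ times that of the online rule.*

Fix $B\ge3$ and let $K$ grow. Setting $\ln\Lambda=\sqrt{\ln K}$ in Theorem 3 makes both the surplus of data and the inflation in regret $\exp(O(\sqrt{\ln K}))$. By Theorem 4, they cannot both be $\exp(o(\sqrt{\ln K}))$. These are statements about ratios. The regrets in our construction are themselves at most $1/n$.

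Theorem 4 also rules out replay. If an offline rule could generate the experiment's outcomes within total variation distance $1/4$ in every environment, then passing them to the online rule would contradict part 2. Thus, no constant surplus of effective samples guarantees that a log can simulate an experiment, although a constant surplus does let it match all of the experiment's estimates.

## 5 Related Work

Besides [13], new or unsupported actions have been studied by Sachdeva et al. [19], by Khan et al. [9] under smoothness, and by Kishimoto et al. [10] using action features. These works analyze particular methods or reward structures. The replay method of Li et al. [12] reproduces arbitrary online procedures, but requires overlap.

Definition 3 is a Hellinger version of the weak modulus of transfer [7]. Related quantities include transfer exponents [6] and the coverage coefficients of offline reinforcement learning [21]. These are typically combined with a learning guarantee under the source distribution, which introduces the complexity of the hypothesis class. We use the modulus to compare two sources of data directly.

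Two-point moduli are known to determine minimax rates for *linear* functionals on convex models [3, 8], and Mou et al. [16] obtained local minimax results for kernel-based off-policy estimation without overlap. Di et al. [2] characterized the minimax sample complexity of convex offline bandits up to doubly logarithmic factors. Our results are of a different kind. They do not compute the risk of a given problem, which for nonlinear functionals need not be determined by two points. They show that two points determine the *relative* worth of offline and online data across all such estimation problems.

The comparison of experiments goes back to Blackwell [1]. Passing from Bayes risks to risk functions by a minimax theorem, as we do, is classical [20]. Mu et al. [17] characterized large-sample Blackwell dominance for generic experiments with two states. In our setting, Blackwell dominance can fail, by Theorem 4.

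The closest technique comes from Körner and Marton's *less noisy* order on channels [11]. This order tensorizes, and domination by erasure channels describes strong data-processing inequalities [18]. Makur and Polyanskiy [14] characterized it by $\chi^2$-divergences and noted that it transfers information-based lower bounds. Our Lemma 2 adapts the idea of swapping one observation at a time from the tensorization argument. To our knowledge, the new elements are the necessary and sufficient localized condition, the resulting comparison of risk functions with adaptive experiments, and the matching bounds for selection.

## 6 Discussion and Future Work

For convex models, one localized discrepancy determines how much online experimentation a log can replace in estimation. With bounded likelihood ratios, it also yields reward predictors that need no knowledge of the target policy, and it determines the order of the worst-case price of selecting a policy offline.

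Our analysis assumes a correct model and independent logged rounds. For a nonconvex model, the positive results apply through its convex hull, whose effective sample size may be much smaller. Moreover, our offline rules come from a minimax argument over all functions of the log, and it remains to determine when they can be computed efficiently. Finally, we do not know whether the logarithmic overhead for evaluating $K$ policies simultaneously is necessary when the online rule is itself simultaneously accurate.

## References

[1] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

[2] Q. Di, Q. Zhao, K. Ji, and Q. Gu. Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285.

[3] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

[4] M. Dudík, J. Langford, and L. Li. Doubly robust policy evaluation and learning. In *International Conference on Machine Learning*, 2011.

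[5] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.

[6] S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. In *Neural Information Processing Systems*, 2019.

[7] S. Hanneke and S. Kpotufe. Help me help you: The aggregate value of source and target data in transfer learning. arXiv:2408.16189.

[8] A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37, 2009.

[9] S. Khan, M. Saveski, and J. Ugander. Off-policy evaluation beyond overlap: Partial identification through smoothness. arXiv:2305.11812.

[10] R. Kishimoto, T. Shimizu, K. Kawamura, T. Muroi, Y. Narita, Y. Sasamoto, K. Tateno, T. Udagawa, and Y. Saito. Offline contextual bandits in the presence of new actions. arXiv:2605.18509.

[11] J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*. North-Holland, 1977.

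[12] L. Li, W. Chu, J. Langford, and X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. In *Web Search and Data Mining*, 2011.

[13] B. London and T. Joachims. Offline policy evaluation with new arms. In *Offline Reinforcement Learning Workshop at Neural Information Processing Systems*, 2020.

[14] A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 64, 2018.

[15] Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. In *Conference on Learning Theory*, 2009.

[16] W. Mou, P. Ding, M. Wainwright, and P. Bartlett. Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

[17] X. Mu, L. Pomatto, P. Strack, and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89, 2021.

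[18] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017.

[19] N. Sachdeva, Y. Su, and T. Joachims. Off-policy bandits with deficient support. In *Knowledge Discovery and Data Mining*, 2020.

[20] E. Torgersen. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.

[21] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. In *Neural Information Processing Systems*, 2021.

## A Deferred Proofs

We write $m^*$ for $m^*(n)$. If this is infinite, we let $m^*$ be any finite number large enough to satisfy the hypothesis of the result being proved. In both cases, $\operatorname{disc}_n\le1/m^*$.

### A.1 Three Lemmas

The first lemma extends Definition 3 from nearby pairs to all pairs.

**Lemma 1.** *If $\mathcal M$ is convex, then, for all $\mathbb D,\mathbb D'\in\mathcal M$ and $\pi\in\Pi_1$,*

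$$m^*\,d_\pi^2(\mathbb D,\mathbb D')\le4\big(1+n\,d_{\pi_0}^2(\mathbb D,\mathbb D')\big).$$

*Proof.* Join the environments by the arc $\mathbb D^{(t)}=\cos^2(t)\,\mathbb D+\sin^2(t)\,\mathbb D'\in\mathcal M$, for $0\le t\le\arccos0$. The parameter interval has length less than $\sqrt3$.

For $p,q\ge0$, not both zero, let $f(t)=(p\cos^2t+q\sin^2t)^{1/2}$. Cauchy–Schwarz gives $(\sqrt p+\sqrt q)\sin t\cos t\le f(t)$. Hence, in the interior of the interval,

$$|f'(t)|=\frac{|q-p|\sin t\cos t}{f(t)}\le|\sqrt q-\sqrt p|.$$

Applying this to each outcome, and writing $d=d_{\pi_0}(\mathbb D,\mathbb D')$, we obtain

$$d_{\pi_0}(\mathbb D^{(s)},\mathbb D^{(t)})\le|s-t|\,d.\tag{3}$$

Cut the interval into $k=\max\{1,\lceil\sqrt{3n}\,d\rceil\}$ equal pieces. The endpoints of each piece are within $1/\sqrt n$ in $d_{\pi_0}$, and therefore within $1/\sqrt{m^*}$ in $d_\pi$. By the triangle inequality,

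$$m^*d_\pi^2(\mathbb D,\mathbb D')\le k^2\le(1+\sqrt{3n}\,d)^2\le4(1+nd^2).\qquad\square$$

For the second lemma, fix a prior, $\mu$, on a finite set $T\subseteq\mathcal M$. For a nonnegative measure $\nu$ on $T$ and a function $u$ on $T$, write $\nu(u)=\sum_{\mathbb D}\nu(\mathbb D)u(\mathbb D)$. Observing $z$ under $\pi$ turns $\nu$ into the unnormalized posterior $\nu^\pi_z(\mathbb D)\triangleq\nu(\mathbb D)P^\pi_{\mathbb D}(z)$. When $u\ge0$ and $\nu(u)>0$, define the average environment

$$\mathbb D[u]\triangleq\frac1{\nu(u)}\sum_{\mathbb D\in T}\nu(\mathbb D)u(\mathbb D)\,\mathbb D.$$

It belongs to $\mathcal M$ by convexity, and it satisfies

$$\nu^\pi_z(u)=\nu(u)\,P^\pi_{\mathbb D[u]}(z).\tag{4}$$

A *potential* is a nonnegative, concave function, $\Phi$, of $\nu$ such that $\Phi(c\nu)=c\,\Phi(\nu)$ for $c\ge0$. Every potential is superadditive, and hence nondecreasing. Since $\sum_z\nu^\pi_z=\nu$, the *gain*,

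$$G_\pi(\nu)\triangleq\Phi(\nu)-\sum_z\Phi(\nu_z^\pi),$$

lies in $[0,\Phi(\nu)]$. We say that $\Phi$ is *$\Gamma$-transferable* if, for all $\nu$ and all $\pi\in\Pi_1$,

$$m^*\,G_\pi(\nu)\le\Gamma\big(\Phi(\nu)+n\,G_{\pi_0}(\nu)\big).\tag{5}$$

It suffices to check this for probability measures with $\Phi(\nu)>0$.

Now fix an online rule and its seed. After its last round, let it continue forever with a fixed policy from $\Pi_1$. Let $\omega$ range over the records consisting of its first $i$ outcomes and $j$ independent logged outcomes. Define

$$\mu_\omega(\mathbb D)\triangleq\mu(\mathbb D)\Pr\nolimits_{\mathbb D}\{\omega\}\qquad\text{and}\qquad\varphi(i,j)\triangleq\sum_\omega\Phi(\mu_\omega).$$

The quantity $\varphi(0,n)$ does not depend on the seed, so the inequalities below can be averaged over seeds.

**Lemma 2.** *Let $\Phi$ be $\Gamma$-transferable and $\kappa\in(0,1/2]$. If $I$ is Poisson with mean $\lambda=\kappa m^*/\Gamma$, then*

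$$\varphi(0,n)\le e^{3\kappa}\,\mathbb E\,\varphi(I,0).\tag{6}$$

*If, in addition, $\mathcal M$ is $B$-bounded and $m^*\ge(2\Gamma/\kappa)\ln(B/\kappa)\,m$, then*

$$\varphi(0,n)\le e^{4\kappa}\varphi(m,0).\tag{7}$$

*Proof.* Let $\pi(\omega)$ be the policy that the rule deploys next, which depends only on the online part of $\omega$. Appending an online outcome multiplies the likelihood by $P_{\mathbb D}^{\pi(\omega)}(z)$, and appending a logged outcome multiplies it by $P_{\mathbb D}^{\pi_0}(z)$. Therefore,

$$\varphi(i,j)-\varphi(i+1,j)=\sum_\omega G_{\pi(\omega)}(\mu_\omega),\qquad\varphi(i,j)-\varphi(i,j+1)=\sum_\omega G_{\pi_0}(\mu_\omega).$$

In particular, $\varphi$ is bounded and nonincreasing in each argument. Multiplying Equation 5 by $\kappa/\Gamma$ and summing over $\omega$ gives

$$\lambda\big(\varphi(i,j)-\varphi(i+1,j)\big)\le\kappa\,\varphi(i,j)+\kappa n\big(\varphi(i,j)-\varphi(i,j+1)\big).\tag{8}$$

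For $t\in[0,1]$, let $I_t$ and $J_t$ be independent Poisson variables with means $t\lambda$ and $(1-t)\kappa n$, and set $F(t)=\mathbb E\,\varphi(I_t,J_t)$. For bounded $f$ and a Poisson variable $N$, the derivative of $\mathbb Ef(N)$ with respect to the mean is $\mathbb E[f(N+1)-f(N)]$. Hence, by Equation 8,

$$F'(t)=\mathbb E\Big[-\lambda\big(\varphi(I_t,J_t)-\varphi(I_t+1,J_t)\big)+\kappa n\big(\varphi(I_t,J_t)-\varphi(I_t,J_t+1)\big)\Big]\ge-\kappa F(t).$$

It follows that $F(0)\le e^\kappa F(1)=e^\kappa\,\mathbb E\,\varphi(I,0)$. Markov's inequality gives $\Pr\{J_0\le n\}\ge1-\kappa\ge e^{-2\kappa}$, so $F(0)\ge e^{-2\kappa}\varphi(0,n)$. This proves Equation 6.

For Equation 7, fix any $\mathbb D'\in T$. Boundedness gives $\nu^\pi_z\ge B^{-1}P^\pi_{\mathbb D'}(z)\,\nu$, and so $\sum_z\Phi(\nu^\pi_z)\ge\Phi(\nu)/B$. Thus, $\varphi(i,0)\le B^{m-i}\varphi(m,0)$ for $i\le m$, while $\varphi(i,0)\le\varphi(m,0)$ for $i\ge m$. Since $B\ge2$ and $\lambda\ge2m\ln(B/\kappa)$,

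$$\mathbb E\,B^{m-I}=B^me^{-\lambda(1-1/B)}\le\kappa^m\le\kappa.$$

Consequently, $\mathbb E\,\varphi(I,0)\le(1+\kappa)\varphi(m,0)$, and Equation 7 follows. $\square$

The third lemma removes the prior.

**Lemma 3.** *Let $\mathcal U$ be $[0,1]$ or a finite set. For each $\mathbb D\in\mathcal M'$, let $\ell(\mathbb D,\cdot):\mathcal U\to[0,1]$ be lower semicontinuous, and let $b(\mathbb D)\in\mathbb R$. Suppose that, for every finitely supported prior $\mu$ on $\mathcal M'$, some offline rule has Bayes risk at most $\mu(b)$. Then a single offline rule has risk at most $b(\mathbb D)$ for every $\mathbb D\in\mathcal M'$.*

*Proof.* An offline rule assigns a distribution on $\mathcal U$ to each of finitely many logs. The rules thus form a convex set that is compact in the weak topology. The Bayes risk minus $\mu(b)$ is affine in both the rule and $\mu$, and it is lower semicontinuous in the rule. Under these conditions, Fan's minimax theorem [5] states that the minimum over rules commutes with the supremum over the convex set of finitely supported priors. The common value is at most zero. Evaluating the minimizing rule at point masses proves the claim. $\square$

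### A.2 Proof of Theorem 1

**Part 1.** Run the online rule $k=201$ times independently and take the median. By Hoeffding's inequality, this $km$-round rule has error above $\epsilon$ with probability at most $\eta=e^{-k/18}$ throughout $\mathcal M'$. We apply Lemma 2 to this rule, with a finitely supported prior $\mu$ on $\mathcal M'$.

We first reduce estimation to testing, using a standard random partition of the line. For a shift $s\in[0,5\epsilon)$, consider the cells

$$[s+5\epsilon j,\;s+5\epsilon j+3\epsilon),\qquad j\in\mathbb Z,$$

and color each cell red or blue. Fix the shift and the colors for now. Let $u(\mathbb D)$ and $v(\mathbb D)$ indicate that $\theta(\mathbb D)$ lies in a red cell and in a blue cell, respectively. We use the potential

$$\Phi(\nu)=\sqrt{\nu(u)\,\nu(v)}.$$

When $\Phi(\nu)>0$, Equation 4 gives $G_\pi(\nu)=\frac12\Phi(\nu)\,d_\pi^2(\mathbb D[u],\mathbb D[v])$ for every policy $\pi$. By Lemma 1, $\Phi$ is therefore 4-transferable.

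Points in different cells are more than $2\epsilon$ apart. Consider the online test that reports "red" exactly when the median is within $\epsilon$ of some point of a red cell. It errs with probability at most $\eta$ in each red or blue environment. Splitting the seeds and records according to the test's answer, and applying Cauchy–Schwarz to each part, we obtain

$$\mathbb E_{\text{seed}}\,\varphi(km,0)\le\sqrt{\mu(u)\cdot\eta\mu(v)}+\sqrt{\eta\mu(u)\cdot\mu(v)}\le\sqrt\eta.$$

Take $\kappa=1/2$, so that $\lambda=m^*/8\ge2km$. Then

$$\Pr\{I<km\}\le2^{km}\,\mathbb E\,2^{-I}=2^{km}e^{-\lambda/2}\le(2/e)^{201}.$$

Since $\varphi\le\Phi(\mu)\le1/2$, Equation 6 yields

$$\varphi(0,n)\le e^{3/2}\Big(e^{-201/36}+\tfrac12(2/e)^{201}\Big)<\frac1{30}.$$

Now draw $\mathbb D\sim\mu$, draw the log $S$, and draw $\mathbb D'$ from the posterior given $S$. The probability that one of $\theta(\mathbb D)$ and $\theta(\mathbb D')$ is red and the other is blue equals

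$$\sum_{S:\,\mu_S(1)>0}\frac{2\mu_S(u)\mu_S(v)}{\mu_S(1)}\le\sum_S\sqrt{\mu_S(u)\mu_S(v)}=\varphi(0,n)<\frac1{30}.$$

This holds for every shift and coloring, and the distribution of $(\mathbb D,\mathbb D')$ depends on neither. Choose the shift uniformly and the colors by fair coins. Any point misses the cells with probability $2/5$. Two points more than $3\epsilon$ apart therefore lie in distinct cells with probability at least $1/5$, and in cells of different colors with probability at least $1/10$. Hence,

$$\Pr\{|\theta(\mathbb D')-\theta(\mathbb D)|>3\epsilon\}\le1/3.$$

Returning $\theta(\mathbb D')$ is an offline rule. Lemma 3, with the loss $\mathbb 1\{|t-\theta(\mathbb D)|>3\epsilon\}$ and $b=1/3$, completes the proof.

**Part 2.** Here, $m^*(n)$ is finite. Choose $\pi\in\Pi_1$ and two environments with $d^2_{\pi_0}\le1/n$ and $d_\pi^2\ge1/(2m^*)$. Cut the arc from Lemma 1 into six equal pieces. By Equation 3 and the triangle inequality, the endpoints of some piece satisfy

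$$d_{\pi_0}^2\le\frac1{12n}\qquad\text{and}\qquad d_\pi^2\ge\frac1{72m^*}.$$

The total variation distance between their logs is at most $\sqrt n\,d_{\pi_0}\le1/\sqrt{12}<1/3$, so no offline test has both error probabilities at most $1/3$. In contrast, after $m$ rounds of $\pi$, each error probability of the likelihood ratio test is at most

$$(1-d_\pi^2/2)^m\le e^{-160/144}<1/3.\qquad\square$$

### A.3 Proof of Theorem 2

For the squared error, we use the potential

$$\Phi(\nu)=\min_{t\in[0,1]}\nu\big((\theta-t)^2\big).$$

Let $\nu$ be a probability measure with $\Phi(\nu)>0$. Set $u=\theta-\nu(\theta)$, and let $u_+$ and $u_-$ be its positive and negative parts. They have a common mean, $c=\nu(|u|)/2>0$, and $4c^2\le\Phi(\nu)$.

Fix $\pi\in\Pi_1\cup\{\pi_0\}$. Let $P_+$, $P_-$ and $\bar P$ be its outcome distributions in $\mathbb D[u_+]$, $\mathbb D[u_-]$ and $\mathbb D[1]$. By boundedness, they have the same support, to which we restrict all sums. The gain is the variance of the posterior mean, so Equation 4 gives

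$$G_\pi(\nu)=\sum_z\frac{\nu^\pi_z(u)^2}{\bar P(z)}=c^2\sum_z\Big(\sqrt{P_+(z)}-\sqrt{P_-(z)}\Big)^2\,\frac{\big(\sqrt{P_+(z)}+\sqrt{P_-(z)}\big)^2}{\bar P(z)}.$$

The last fraction lies in $[4/B,4B]$. Writing $d_\pi$ for $d_\pi(\mathbb D[u_+],\mathbb D[u_-])$, we thus have

$$\frac{4c^2}B\,d_\pi^2\le G_\pi(\nu)\le4c^2B\,d_\pi^2.$$

For $\pi\in\Pi_1$, Lemma 1 now implies

$$m^*G_\pi(\nu)\le16c^2B\,(1+n\,d_{\pi_0}^2)\le4B\,\Phi(\nu)+4B^2n\,G_{\pi_0}(\nu).$$

So $\Phi$ is $4B^2$-transferable, and Equation 2 is the condition needed for Equation 7.

For any finitely supported prior, the smallest offline Bayes risk is $\varphi(0,n)$, and the Bayes risk of $\tilde\theta$ is at least $\mathbb E_{\text{seed}}\,\varphi(m,0)$. Equation 7 therefore verifies the hypothesis of Lemma 3 with

$$b(\mathbb D)=e^{4\kappa}\,\mathbb E_{\mathbb D}(\tilde\theta-\theta(\mathbb D))^2.$$

Replacing the resulting rule by its conditional mean given $S$ makes it deterministic without increasing its risk.

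For the absolute error, let $\Phi_s$ be the potential above with $\mathbb 1\{\theta\le s\}$ in place of $\theta$, and let $\Phi=\int_0^1\Phi_s\,ds$. Equation 5 is linear in the potential, so $\Phi$ is again $4B^2$-transferable. If $\nu$ is a probability measure under which $\theta$ has distribution function $F$, then

$$\Phi(\nu)=\int_0^1F(1-F)\,ds\qquad\text{and}\qquad\min_t\nu(|\theta-t|)=\int_0^1\min\{F,1-F\}\,ds.$$

Hence, $\Phi(\nu)\le\min_t\nu(|\theta-t|)\le2\Phi(\nu)$ for all $\nu$. The same argument applies, with an extra factor of two. $\square$

### A.4 Proof of Proposition 1

Both examples have binary rewards, one old arm and one new arm. The only policy in $\Pi_1$ plays the new arm.

**Part 1.** Let the context be uniform on $\mathbb F_2^{n+2}$. For each $y\in\mathbb F_2^{n+2}$, take an environment in which the old arm has mean $\frac12+\frac14(-1)^{\langle y,x\rangle}$ and the new arm has mean $\frac12+\frac14(-1)^{y_1}$. By Equation 1, distinct environments have $d_{\pi_0}^2\ge1/8>1/n$. Thus, $\operatorname{disc}_n=0$. One online reward identifies $y_1$ with probability $3/4$.

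Now let $y$ be uniform. The first basis vector lies in the span of the logged contexts with probability at most $2^n/2^{n+2}=1/4$. When it does not, $y_1$ is uniform given the log. An estimate with error below $1/4$ identifies $y_1$, so the average success probability of any offline rule is at most $5/8<2/3$.

**Part 2.** Take one context. For $p\in[0,1]$, let the new arm have mean $p$ and the old arm have mean $\frac14+\frac p2$. This model is convex. Since $d_{\pi_0}^2\ge(p-p')^2/4$ and $d_\pi^2\le2|p-p'|$, we have $\operatorname{disc}_n\le4/\sqrt n$.

A single online reward estimates $p$ with zero error at both $p=0$ and $p=1$. The logs in these two environments have the same support, so no offline rule has zero error in both. $\square$

### A.5 Proof of Corollary 1

For part 1, apply the absolute-error version of Theorem 2 separately at each $(x,a)$, with $\theta=\bar\rho(x,a)$ and $\tilde\theta=g(x,a)$. (Set $\bar\rho(x,a)=0$ when $x$ has probability zero.) Let $h(x,a)$ be the resulting estimate, and average the inequalities over $x\sim\mathbb D_x$ and $a\sim\pi(x)$.

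For part 2, split the data into $J$ logs of size $n$. Apply the squared-error version of Theorem 2 to each log, and let $h(x,a)$ be the median of the $J$ estimates. Fix $\mathbb D$ and $x$, and let $s=e^{2\kappa}\max_a\sigma_{\mathbb D}(x,a)$. If $s=0$, all estimates at $x$ are almost surely exact.

Otherwise, each estimate has error above $ts$ with probability at most $t^{-2}$. The median can have such an error only if at least half of the estimates do. For $t\ge1$, this has probability at most $(2/t)^J$. A union bound over at most $2^J$ arms gives

$$\mathbb E_{\mathbb D}\max_a|h(x,a)-\bar\rho(x,a)|\le s\Big(4+\int_4^\infty(4/t)^J\,dt\Big)=s\Big(4+\frac4{J-1}\Big)\le6s.$$

Finally, $\sup_\pi\mathcal L_\pi(h,\bar\rho)\le\mathbb E_{x\sim\mathbb D_x}\max_a|h(x,a)-\bar\rho(x,a)|$. $\square$

### A.6 Proof of Proposition 2

On the event $E$, let $\hat\theta$ be the rule that Theorem 2 provides for the click model whose context distribution is the pool's empirical distribution. Otherwise, let $\hat\theta=0$.

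Shuffle the pool uniformly and condition on the resulting sequence. The logged contexts then occupy $n$ uniformly random distinct positions. Sampling the positions with replacement changes their distribution by at most $n^2/(2U)$ in total variation, and it produces a log from the empirical environment with mean reward $\bar\rho$. On $E$, the conditional mean squared error of $\hat\theta$ is therefore at most $n^2/(2U)$ plus $e^{4\kappa}$ times the mean squared error of $\tilde\theta$ in the empirical environment.

It remains to average the latter error over the pool. In the empirical environment, the online rule receives contexts from $m$ independent, uniformly random positions. These are distinct with probability at least $1-m^2/(2U)$. Given that they are distinct, the contexts are independent draws from $\mathbb D_x$. The averaged error is thus at most $\mathbb E(\tilde\theta-\theta(\bar\rho))^2+m^2/(2U)$. $\square$

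### A.7 Proof of Theorem 3

Let $\beta=\ln\Lambda/(4\ln B)\ge4$. We smooth the minimum over the options using

$$\Phi(\nu)=\Big(\sum_{k=1}^K\nu(\ell_k)^{-\beta}\Big)^{-1/\beta},$$

with $\Phi(\nu)=0$ if some $\nu(\ell_k)$ vanishes. Power means of negative order are concave, so $\Phi$ is a potential. Moreover,

$$\Phi(\nu)\le\min_k\nu(\ell_k)\le K^{1/\beta}\,\Phi(\nu).\tag{9}$$

We will need an elementary inequality. If $Y$ is a positive random variable whose values are all within a factor $B$ of each other, then

$$\operatorname{Var}\sqrt Y\;\le\;\mathbb EY-\big(\mathbb EY^{-\beta}\big)^{-1/\beta}\;\le\;2(\beta+1)B^{\beta+1}\operatorname{Var}\sqrt Y.\tag{10}$$

The left inequality follows from the power mean inequality, $(\mathbb EY^{-\beta})^{-1/\beta}\le(\mathbb E\sqrt Y)^2$. For the right inequality, rescale so that $W=\sqrt Y$ has mean one. Then $W\ge B^{-1/2}$. On $[B^{-1/2},\infty)$, the second derivative of $w\mapsto w^{-2\beta}$ is at most $2\beta(2\beta+1)B^{\beta+1}$. Taylor's theorem at $w=1$ gives

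$$\mathbb EY^{-\beta}\le1+\beta(2\beta+1)B^{\beta+1}\operatorname{Var}W.$$

Using $(1+y)^{-1/\beta}\ge1-y/\beta$ and $\mathbb EY=1+\operatorname{Var}W$, we find that the middle term of Equation 10 is at most $(1+(2\beta+1)B^{\beta+1})\operatorname{Var}W$. This proves Equation 10.

Now suppose that $\Phi(\nu)>0$. Let $k$ and $k'$ be independent random indices with probabilities $(\Phi(\nu)/\nu(\ell_k))^\beta$, which sum to one and do not depend on any policy. For $\pi\in\Pi_1\cup\{\pi_0\}$, and each $z$ in the common support of its outcome distributions, let $Y_z=P^\pi_{\mathbb D[\ell_k]}(z)$. By Equation 4,

$$\Phi(\nu_z^\pi)=\Phi(\nu)\big(\mathbb EY_z^{-\beta}\big)^{-1/\beta}.$$

Since $\sum_z\mathbb EY_z=1$, it follows that

$$G_\pi(\nu)=\Phi(\nu)\sum_z\Big(\mathbb EY_z-\big(\mathbb EY_z^{-\beta}\big)^{-1/\beta}\Big).$$

Define

$$V_\pi\triangleq\sum_z\operatorname{Var}\sqrt{Y_z}=\tfrac12\,\mathbb E\,d_\pi^2(\mathbb D[\ell_k],\mathbb D[\ell_{k'}]).$$

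For $\pi\in\Pi_1$, Lemma 1 gives $m^*V_\pi\le2+4nV_{\pi_0}$. We apply the right side of Equation 10 to $\pi$ and the left side to $\pi_0$, obtaining

$$m^*G_\pi(\nu)\le2(\beta+1)B^{\beta+1}\,\Phi(\nu)\,(2+4nV_{\pi_0})\le8(\beta+1)B^{\beta+1}\big(\Phi(\nu)+n\,G_{\pi_0}(\nu)\big).$$

Thus, $\Phi$ is $\Gamma$-transferable with $\Gamma=8(\beta+1)B^{\beta+1}$.

Take $\kappa=1/2$. Since $\beta+1\le B^{\beta+1}$ and $32\ln(2B)\le B^6$,

$$\frac{2\Gamma}\kappa\ln\frac B\kappa=32(\beta+1)B^{\beta+1}\ln(2B)\le B^{2\beta+8}\le B^{4\beta}=\Lambda.$$

Equation 7 therefore applies. By Equation 9, for any finitely supported prior, the smallest offline Bayes risk is at most

$$K^{1/\beta}\varphi(0,n)\le e^2K^{1/\beta}\,\mathbb E_{\text{seed}}\,\varphi(m,0),$$

and $\mathbb E_{\text{seed}}\,\varphi(m,0)$ is at most the Bayes risk of $\tilde k$. Since $e^2<8$, Lemma 3 completes the proof. $\square$

### A.8 Proof of Theorem 4

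The construction gives the log many weak hints about individual contexts, and gives the experiment a few strong ones. The task is to list contexts together with guesses about them, of which a clear majority must be correct.

**The model.** Set

$$m=\Big\lfloor\frac{\ln K}{25\ln\Lambda}\Big\rfloor\ge160,\qquad n=313\,\Lambda m,\qquad N=\frac{13n^2}m.$$

Contexts are uniform on $\{1,\dots,N\}$, and rewards are binary. Let $\mathcal V$ be the set of vectors in $\{-1,0,1\}^N$ with at most $m$ nonzero entries. Then

$$|\mathcal V|\le(2eN/m)^m\le(2^{23}\Lambda^2)^m\le\Lambda^{25m}\le K.$$

There is one old arm, $a_{\text{old}}$. The new arms are $a_{\text{new}}$ and one arm $a_v$ for each $v\in\mathcal V$. For $s\in\{\pm1\}^N$, let $\mathbb D_s$ be an environment with

$$\bar\rho(x,a_{\text{old}})=\frac12+\frac{s_x}{50},\qquad\bar\rho(x,a_{\text{new}})=\frac12+\frac{s_x}4,\qquad\bar\rho(x,a_v)=\frac14+\frac12\,\mathbb 1\Big\{\langle v,s\rangle\ge\frac m4\Big\}.$$

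Let $\mathcal M'$ consist of these environments, and let $\mathcal M$ be their convex hull, which is 3-bounded. The class $\Pi_1$ contains one policy, $\pi_v$, for each $v\in\mathcal V$. This policy plays $a_v$ with probability $1/n$ and $a_{\text{new}}$ otherwise.

For every $s$, some $v$ has $\langle v,s\rangle=m$. The regret of $\pi_v$ in $\mathbb D_s$ is therefore

$$\frac1{2n}\,\mathbb 1\{\langle v,s\rangle<m/4\}.\tag{11}$$

**The effective sample size.** For any two environments in $\mathcal M$ and any context, the difference in mean reward at $a_{\text{new}}$ is $12.5$ times the difference at $a_{\text{old}}$. The difference at $a_v$ is at most $1/2$ in absolute value. Equation 1 gives

$$d^2_{\pi_v}\le2(12.5)^2\,d^2_{\pi_0}+\frac1{2n}.$$

Hence, $\operatorname{disc}_n\le313/n$, and $m^*(n)\ge\Lambda m$.

**The online rule.** Deploy any fixed policy from $\Pi_1$, and start with $v=0$. Whenever a context $x$ appears for the first time and $a_{\text{new}}$ is played, set $v_x=2r-1$, where $r$ is the observed reward. After $m$ rounds, return $\pi_v$.

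Each round changes $\langle v,s\rangle$ by an amount in $[-1,1]$. The conditional mean of this change is at least $\frac12(1-\frac mN)(1-\frac1n)\ge0.49$. By the Azuma–Hoeffding inequality,

$$\Pr\{\langle v,s\rangle<m/4\}\le\exp\big(-(0.24)^2m/2\big)\le e^{-m/40}.$$

This proves part 1.

**Offline rules.** Let $s$ be uniform, and condition on the log and on the rule's randomness. The selected $v$ is then fixed, and the coordinates of $s$ are independent. If $x$ appears at most once in the log, the posterior mean of $s_x$ has absolute value at most $1/25$. Let $Q$ be the number of contexts that appear at least twice, so that $\mathbb EQ\le n^2/(2N)=m/26$.

The conditional mean of $Z=\langle v,s\rangle$ is at most $m/25+Q$ in absolute value, and its conditional variance is at most $m$. Every random variable with finite variance satisfies $\mathbb EZ_+\le|\mathbb EZ|+\frac12\sqrt{\operatorname{Var}Z}$. Applying this conditionally and then averaging, we obtain, for $m\ge160$,

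$$\mathbb EZ_+\le\frac m{25}+\frac m{26}+\frac{\sqrt m}2\le\frac m8.$$

By Markov's inequality, $\Pr\{Z\ge m/4\}\le1/2$. The same bound must hold for some fixed $s$, which proves part 2.

**The ratio.** By Equation 11, the worst-case expected regret over $\mathcal M'$ is at least $1/(4n)$ offline and at most $e^{-m/40}/(2n)$ online. Since $m\ge160$, we have $m\ge\ln K/(26\ln\Lambda)$, and the ratio of these two bounds is

$$\tfrac12e^{m/40}\ge e^{m/50}\ge K^{1/(1300\ln\Lambda)}.$$

This proves part 3. $\square$
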